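# A short proof of asymptotic normality for spline estimators in generalized partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cao (2018) stated that the spline quasi-likelihood estimator of the coefficients in a generalized partially linear single-index model is asymptotically normal with the efficient covariance. We give a short proof for the global maximizer, based on one distance inequality and one maximal inequality. We keep their conditions on smoothness, on the link function, on strong concavity and on the number of knots. The response and the linear covariates need only second moments. Their two design conditions cannot hold as printed, so we use consistent weakenings, which include a lower bound on the index density that is uniform in the direction. The model is assumed to be identifiable, with nonsingular information. In this setting the stated limit holds if and only if an explicit deterministic bias is $o(n^{-1/2})$. This is so throughout their range of knots when the least favorable direction is Lipschitz. An example shows that continuity of that direction is not enough.

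*Keywords:* asymptotic normality; inverse inequality; polynomial splines; quasi-likelihood; single-index model

## 1. Introduction

The generalized partially linear single-index model (GPLSIM) of Carroll *et al.* [4] replaces part of the predictor of a generalized linear model by an unknown function of one linear combination of the covariates. It allows nonlinear effects while requiring only univariate smoothing.

Several smoothers have been studied. Kernel methods are used in [4], and penalized splines with a fixed set of knots are used for the identity link in [18]. Wang and Cao [15] use regression splines with a growing number of knots. Their main result, Theorem 2 of [15], is the asymptotic normality of the estimated coefficients. Its proof rests on an auxiliary estimator, seven supplementary lemmas, and separate expansions of the scores for the two groups of coefficients.

Other approaches address related estimators. Ding and Nan [6] give a general sieve theorem, in which the convergence rate and stochastic equicontinuity are hypotheses to be verified. Andresen [1] studies sieve least squares through information matrices of growing dimension. Zhang *et al.* [19] treat roots of profile equations in the longitudinal GPLSIM, with bounded covariates and undersmoothing. The closest work in method is that of Mammen and van de Geer [11] on partially linear models and of Kuchibhotla and Patra [9] on single-index models. In both, a roughness penalty keeps the fitted function in a fixed Sobolev ball.

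In this paper, we observe that the knot condition of [15] can do the work of the penalty. Differentiating a spline of dimension $N$ multiplies its $L^2$ norm by at most a constant times $N$, and this loss is affordable when $N\ll n^{1/8}$. One entropy bound for a Sobolev ball then controls every empirical process in the proof. No spline basis, Hessian matrix or auxiliary estimator is needed. One comparison of quasi-likelihood values gives existence, consistency and a rate, and one score equation gives the limit law.

The ingredients are known. The scheme of a basic inequality followed by a least favorable perturbation is that of [9,11]. Projecting the perturbation onto the sieve is standard [13], as is comparing norms on spline spaces [8]. Relatives of our distance inequality are used in [2,9,12], and the product form of the bias is known from Donald and Newey [7]. The contribution here is to combine them into a short and complete argument.

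The statement in [15] needs two corrections. First, its conditions (C3) and (C4) cannot hold as printed. We make no use of this and replace them by weaker conditions that can hold. Second, the limit law then requires a negligible approximation bias. A smoothness condition serving this purpose appears in [16], but not in [15]. Assuming identifiability and nonsingular information, we prove an expansion that needs no such condition and read off exactly when the limit law holds.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The assumptions and the proofs of the theorems are in the Appendix. No result of [15] or of its supplement is used.

## 2. Generalized partially linear single-index models

Let $Y$ be a response and $T=(X,Z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ a covariate vector, with $d_1\ge2$ and $X$ bounded. Put $\mathcal A=\{\alpha:\|\alpha\|=1,\ \alpha_1\ge0\}$. Let $I$ be a compact interval containing $\alpha^\top X$ for all $\alpha\in\mathcal A$. Fix a known, strictly increasing map $F$ of $I$ onto $[a,b]$ with Lipschitz derivative, and write
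$$U_\alpha=F(\alpha^\top X),\qquad U=U_{\alpha_0}.$$
Theorem 2 of [15] is stated with $F$ the identity. A general $F$ also accommodates the transformation of the index used in Section 5.2 of [15]; see Section 5 below.

Let $g$ be a known link function, $\mu=g^{-1}$, and $V$ a known positive variance function. The model is
$$E(Y\mid T)=\mu(m_0),\qquad \operatorname{Var}(Y\mid T)=\sigma^2V\{\mu(m_0)\},\qquad m_0=\eta_0(U)+\beta_0^\top Z,$$
where $\alpha_0\in\mathcal A$ has a positive first coordinate.

We assume throughout that the coefficients are *identifiable*: if $\alpha\in\mathcal A$ and $m_0-\beta^\top Z$ is almost surely a function of $U_\alpha$, then $(\alpha,\beta)=(\alpha_0,\beta_0)$.

## 3. Estimation method

Let $Q$ be the quasi-likelihood, $q(m,y)=Q\{\mu(m),y\}$ and $q_l=\partial^lq/\partial m^l$. With $\rho_l=(\mu')^l/\{\sigma^2V(\mu)\}$, and with $\mu$ and $\rho_1$ differentiable as in [15],
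$$q_1(m,y)=\{y-\mu(m)\}\rho_1(m),\qquad q_2(m,y)=\{y-\mu(m)\}\rho_1'(m)-\rho_2(m).$$

Write $P_n$ for the average over $n$ independent copies of $(Y,T)$. Write $P$ for the expectation over $(Y,T)$, with any estimated quantities held fixed. Let $\mathcal S_n$ be the space of splines of order $r$ on $[a,b]$ with equally spaced simple interior knots, and let $N=N_n$ be its dimension. The estimator $(\hat\eta,\hat\alpha,\hat\beta)$ is any measurable maximizer of
$$L(\eta,\alpha,\beta)=P_n\,q\{\eta(U_\alpha)+\beta^\top Z,\,Y\}$$
over $\mathcal S_n\times\mathcal A\times\mathbb R^{d_2}$. No bound is imposed on $\eta$ or $\beta$.

## 4. Asymptotic properties of the estimators

As in [15,18], put $\alpha(\tau)=(\sqrt{1-\|\tau\|^2},\tau^\top)^\top$, with Jacobian $J(\tau)$. Let $\theta=(\tau^\top,\beta^\top)^\top$ and $R=\operatorname{diag}\{J(\tau_0),I_{d_2}\}$. Put $\xi=q_1(m_0,Y)$ and $\rho=\rho_2(m_0)$, and define
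$$G=\begin{pmatrix}\eta_0'(U)F'(\alpha_0^\top X)J(\tau_0)^\top X\\ Z\end{pmatrix},\qquad H(U)=\frac{E(\rho G\mid U)}{E(\rho\mid U)},$$
$$S=G-H(U),\qquad D=E(\rho SS^\top).$$
The function $H$ is the least favorable direction. We assume throughout that $D$ is nonsingular, as the statement in [15] presupposes.

When $F$ is the identity, $D$ is the matrix (4.4) of [15]. The two blocks of $H$ are then $\eta_0'J(\tau_0)^\top\Upsilon$ and $\Gamma$, where $\Upsilon$ and $\Gamma$ are the $\rho$-weighted conditional means of $X$ and $Z$ given $U$.

### 4.1. Estimation of the nonparametric component

**Theorem 1.** *Suppose that the coefficients are identifiable, $D$ is nonsingular, and Conditions (A1)–(A5) of Appendix A.1 hold. Then a maximizer of $L$ exists with probability tending to one, and*
$$\|\hat\eta-\eta_0\|_2+\|\hat\alpha-\alpha_0\|+\|\hat\beta-\beta_0\|=O_P(Nn^{-1/2}),\qquad \|\hat\eta-\eta_0\|_\infty=O_P(N^{3/2}n^{-1/2}).$$

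The second bound implies both rates in Theorem 1 of [15].

### 4.2. Estimation of the parametric components

Let $H_n(U)$ be the coordinatewise projection of $G$ onto $\{s(U):s\in\mathcal S_n\}$ in the inner product $E(\rho W_1W_2)$. Define
$$S_n=G-H_n(U),\qquad \kappa_n=E\{\rho\,\eta_0(U)S_n\}.$$

**Theorem 2.** *Suppose that the coefficients are identifiable, $D$ is nonsingular, and Conditions (A1)–(A8) hold. Then*
$$\hat\theta-\theta_0=D^{-1}(P_n\xi S+\kappa_n)+o_P(n^{-1/2}+\|\kappa_n\|).\tag{4.1}$$
*The convergence in distribution*
$$\sqrt n\begin{pmatrix}\hat\alpha-\alpha_0\\ \hat\beta-\beta_0\end{pmatrix}\longrightarrow \mathcal N(0,\,RD^{-1}R^\top)\tag{4.2}$$
*holds if and only if $\sqrt n\,\kappa_n\to0$. In particular, it holds if $H$ is Lipschitz. It also holds, with no condition on $H$, if $n^{1/(2p)}=O(N)$, where $p$ is the smoothness of $\eta_0$.*

Display (4.2) is the conclusion of Theorem 2 of [15]. The covariance is unchanged when $J(\tau_0)$ is multiplied on the right by an invertible matrix, so both parametrizations in [15] are covered. When $F$ is the identity, $H$ is Lipschitz as soon as $\Upsilon$ and $\Gamma$ are.

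### 4.3. Necessity of a bias condition

**Theorem 3.** *There is an identifiable model with nonsingular $D$, together with a knot sequence, for which (A1)–(A8) hold and (4.2) fails. In this model $g$ and $F$ are the identity, the errors are Gaussian, $Z$ is bounded and $H$ is continuous.*

## 5. Examples

The following designs satisfy (A3).

*Case I.* Let $d_1=2$, let $F$ be the identity, and let $X$ have density $(2\pi)^{-1}(1-\|x\|^2)^{-1/2}$ on the unit disc. Then $X$ is the projection of a uniform point on the unit sphere of $\mathbb R^3$, so every $U_\alpha$ is uniform on $[-1,1]$.

*Case II.* Let $d_1\ge3$, and let $X$ be supported on the unit ball with a density bounded away from zero there. As in [15,17], let $F$ be the distribution function on $[-1,1]$ with density proportional to $(1-t^2)^{(d_1-1)/2}$. The law of $X$ dominates a positive multiple of the uniform law, under which every $U_\alpha$ is uniform on $[0,1]$.

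In either case, suppose that $E\|Z\|^2<\infty$, that $E\operatorname{Var}(Z\mid X)$ is positive definite, and that $\eta_0$ satisfies (A1) and is not constant. Then (A4) holds. So does identifiability; compare [10]. Indeed, if $m_0-\beta^\top Z$ is a function of $U_\alpha$, conditioning on $X$ gives $\beta=\beta_0$. If $\alpha\ne\alpha_0$, choose $e\perp\alpha$ with $e^\top\alpha_0\ne0$. Then $\eta_0\{F(\alpha_0^\top x)\}$ is constant on almost every chord in direction $e$, which forces $\eta_0$ to be constant.

Identifiability cannot be omitted. In Case I with $Z=X_1X_2$, the identity $(X_1+X_2)^2/2=(X_1-X_2)^2/2+2Z$ represents one regression function by two sets of coefficients.

## 6. Conclusions and discussions

With as few knots as [15] allows, a regression spline can be analyzed as an element of a fixed Sobolev ball. The resulting preliminary rate is crude. It suffices because $S_n$ is exactly orthogonal to the spline space, so the random error in $\hat\eta$ drops out of the linear term.

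Two restrictions are inherited from [15]. Condition (A2) bounds the curvature above and below on the whole real line, which excludes the unrestricted logistic and Poisson likelihoods. Condition (A3) is restrictive when $F$ is the identity, and for other $F$ the smoothness in (A1) refers to the transformed scale. We do not remove these restrictions.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. For functions on $[a,b]$, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. For random variables, $\|W\|_P=(PW^2)^{1/2}$. Vector-valued functions are treated coordinatewise.

### A.1. Assumptions

For $p=v+\nu$, with $v\ge0$ an integer and $0<\nu\le1$, let $\mathcal H(p)$ consist of the functions on $[a,b]$ whose $v$th derivative is Hölder of order $\nu$.

- **(A1)** $\eta_0\in\mathcal H(p)$, where $3<p\le r$.
- **(A2)** $c\le-q_2(m,y)\le C$ for all real $m$ and all $y$ in the range of $Y$.
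- **(A3)** $X$ has a Lebesgue density, and the density of $U_\alpha$ is at least $c$ on $[a,b]$ for all $\alpha\in\mathcal A$.
- **(A4)** $E\|Z\|^2<\infty$, and $E\operatorname{Var}(Z\mid U_\alpha)$ is positive definite for each $\alpha\in\mathcal A$.
- **(A5)** $n^{1/(2p+2)}\ll N\ll n^{1/8}$.
- **(A6)** $|\rho_1(m_0)|\le C$, and $|\rho_1(m_0+u)-\rho_1(m_0)|\le C|u|$ for $|u|\le c$.
- **(A7)** $|\mu'(m_0+u)-\mu'(m_0)|\le C|u|$ for $|u|\le c$.
- **(A8)** $E\{Y-\mu(m_0)\}^2<\infty$.

Each condition is all or part of the condition with the same number among (C1)–(C8) of [15]. The inequality $p\le r$ is implicit in the spline approximation used there. We read the density bound in (C3) as uniform in $\alpha$, in agreement with Section 5.2 of [15].

The reasons for weakening (C3) and (C4) are as follows. Condition (C4) asks that the second moment matrix of $(1,X,Z)$ given $\alpha^\top X=u$ be positive definite, but $(-u,\alpha,0)$ lies in its kernel. Condition (A4) follows from the part of (C4) that concerns $(1,Z)$. Condition (C3) also asks for a smooth joint density on a ball, which makes the density of $\alpha^\top X$ vanish at the ends of its range. Dropping that smoothness, or allowing a transformation $F$, removes the conflict.

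The model and (A2) give
$$E(\xi\mid T)=0,\qquad E(\xi^2\mid T)=\rho=-E\{q_2(m_0,Y)\mid T\}\in[c,C].$$
Put $\lambda_n=Nn^{-1/2}$ and $\delta_n=N^{1/2}\lambda_n$. Condition (A5) gives
$$N^{-p}=o(\lambda_n),\qquad N^2\delta_n\to0,\qquad N\delta_n^2=o(n^{-1/2}).\tag{A.1}$$

### A.2. Spline approximation and two lemmas

Every function in $\mathcal H(p')$, $1\le p'\le r$, is within $O(N^{-p'})$ of $\mathcal S_n$ in the supremum norm ([5], p. 149). Fix $\tilde\eta\in\mathcal S_n$ with $\|\tilde\eta-\eta_0\|_\infty\le CN^{-p}$. For $s\in\mathcal S_n$ and $j=0,1,2$, we have the inverse inequalities
$$\|s^{(j)}\|_2+N^{-1/2}\|s^{(j)}\|_\infty\le CN^j\|s\|_2,\tag{A.2}$$
$$\|(s-\eta_0)^{(j)}\|_2+N^{-1/2}\|(s-\eta_0)^{(j)}\|_\infty\le CN^j(\|s-\eta_0\|_2+N^{-p}).\tag{A.3}$$
To obtain (A.2), rescale each knot interval to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $r$. This argument applies to any piecewise polynomial of such degree, with derivatives taken piecewise. To obtain (A.3), apply it to $s-\pi$, where $\pi$ is the piecewise Taylor polynomial of $\eta_0$ of degree $v$, and use $\|(\pi-\eta_0)^{(j)}\|_\infty\le CN^{j-p}$.

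The first lemma says that the regression function controls the parameters.

**Lemma A.1.** *Under the assumptions of Theorem 1, for all $\eta\in\mathcal S_n$, $\alpha\in\mathcal A$ and $\beta\in\mathbb R^{d_2}$,*
$$\|\eta(U_\alpha)+\beta^\top Z-m_0\|_P\ge c\,(\|\eta-\eta_0\|_2+\|\alpha-\alpha_0\|+\|\beta-\beta_0\|).$$

**Proof.** We first check that $\omega(\alpha,W)=\|W-E(W\mid U_\alpha)\|_P$ is continuous on $\mathcal A\times L^2(P)$. It is 1-Lipschitz in $W$, so it suffices to fix $W$ with $|W|\le M$ and vary $\alpha$. Let $p_\alpha^W$ be the density of the signed measure $E[W1\{\alpha^\top X\in\cdot\}]$. It is a marginal of a rotation of the density of $E[W1\{X\in\cdot\}]$. Rotations act continuously on $L^1(\mathbb R^{d_1})$, so $\alpha\mapsto p_\alpha^W$ is continuous in $L^1(\mathbb R)$. Continuity of $\omega$ follows because
$$\omega(\alpha,W)^2=EW^2-\int (p_\alpha^W)^2/p_\alpha^1,$$
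and $x^2/y$, with $0/0=0$, is Lipschitz on the cone $|x|\le My$.

For $t=\|\alpha-\alpha_0\|+\|\beta-\beta_0\|>0$, put
$$W_{\alpha,\beta}=t^{-1}\{\eta_0(U_\alpha)-\eta_0(U)+(\beta-\beta_0)^\top Z\}.$$
We claim that $\omega(\alpha,W_{\alpha,\beta})\ge c$. Otherwise it tends to zero along a sequence on which $\alpha\to\alpha_*$, $t\to t_*\in[0,\infty]$ and $(\alpha-\alpha_0,\beta-\beta_0)/t\to(e_1,e_2)\ne0$. In each of the following cases $W_{\alpha,\beta}$ converges in $L^2(P)$. By continuity of $\omega$, its limit $W$ is a function of $U_{\alpha_*}$.

- If $t_*=\infty$, then $e_1=0$ and $W=e_2^\top Z$. This contradicts (A4).
- If $0<t_*<\infty$, then $t_*W=\eta_0(U_{\alpha_*})+\beta_*^\top Z-m_0$ with $(\alpha_*,\beta_*)\ne(\alpha_0,\beta_0)$. This contradicts identifiability.
- If $t_*=0$, then $\alpha_*=\alpha_0$ and $e_1$ is tangent to the sphere, so $e_1$ lies in the range of $J(\tau_0)$. Hence $W=e^\top G$ for some $e\neq0$. Since $W$ is a function of $U$, we get $e^\top S=0$. This contradicts the nonsingularity of $D$.

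Finally, let $\Delta=\eta(U_\alpha)+\beta^\top Z-m_0=(\eta-\eta_0)(U_\alpha)+tW_{\alpha,\beta}$, where the last term is zero if $t=0$. The claim gives $\|\Delta\|_P\ge\omega(\alpha,\Delta)\ge ct$. By (A3), $c\|\eta-\eta_0\|_2\le\|(\eta-\eta_0)(U_\alpha)\|_P\le\|\Delta\|_P+Ct$. ∎

Call a class of functions of $T$ *small* if its members are bounded by $C$ and, for every $\epsilon>0$, it can be covered by at most $e^{C/\epsilon}$ balls of radius $\epsilon$ in the supremum norm. The class may depend on $n$, but $C$ may not. Sums and products of two small classes are small. The following classes are small.

1. Any uniformly bounded family that is $C$-Lipschitz, in the supremum norm, in a parameter ranging over a fixed bounded Euclidean set. Its covering numbers are polynomial in $1/\epsilon$.
2. The class $\mathcal R=\{s(U_\alpha):\|s\|_2+\|s'\|_2\le C,\ \alpha\in\mathcal A\}$, with $s$ absolutely continuous and $C$ any fixed constant. By Birman and Solomjak [3], these functions $s$ can be covered by $e^{C/\epsilon}$ supremum-norm balls of radius $\epsilon$. They are uniformly bounded and uniformly Hölder of order $1/2$, so a $c\epsilon^2$-net for $\alpha$ completes the cover.

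**Lemma A.2.** *Let $\mathcal F$ be small. Let $\phi(u)=\phi(u;Y,T)$ satisfy $\phi(0)=0$ and $|\phi(u)-\phi(u')|\le W|u-u'|$, where $\phi$ and $W=W(Y,T)$ may depend on $n$. Then, for all $M,\delta>0$,*
$$E\sup\{|(P_n-P)\phi(f)|: f/M\in\mathcal F,\ \|f\|_\infty\le\delta\}\le C\|W\|_P(M\delta/n)^{1/2}.$$

**Proof.** The bracketing maximal inequality ([14], Theorem 2.14.2) states that a class $\mathcal G$ with envelope $B$ satisfies
$$E\sup_{\psi\in\mathcal G}|(P_n-P)\psi|\le Cn^{-1/2}\|B\|_P\int_0^1\{1+\log N_{[\,]}(\epsilon\|B\|_P,\mathcal G,L^2(P))\}^{1/2}d\epsilon,$$
where $N_{[\,]}$ is the bracketing number. We may assume $\delta\le CM$. Take $B=\delta W$. A net $\{f_j\}$ of radius $\epsilon\delta/2$ gives the brackets $\phi(f_j)\pm\epsilon\delta W/2$, so the logarithm is at most $CM/(\epsilon\delta)$. The integral is therefore at most $C(M/\delta)^{1/2}$. ∎

### A.3. Proof of Theorem 1

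For $(\eta,\alpha,\beta)\in\mathcal S_n\times\mathcal A\times\mathbb R^{d_2}$, put
$$f=\eta(U_\alpha)-\eta_0(U),\qquad \Delta=f+(\beta-\beta_0)^\top Z,$$
$$d=\|\eta-\eta_0\|_2+\|\alpha-\alpha_0\|+\|\beta-\beta_0\|+\lambda_n.$$
The functions $f/(Nd)$ form a small class. To see this, write
$$f=(\eta-\eta_0)(U_\alpha)+(\alpha-\alpha_0)^\top X\int_0^1(\eta_0\circ F)'\big(\{\alpha_0+u(\alpha-\alpha_0)\}^\top X\big)\,du.$$
After division by $Nd$, the first term lies in $\mathcal R$ by (A.3). The second is Lipschitz in the bounded parameter $(\alpha,(\alpha-\alpha_0)/(Nd))$.

Apply Lemma A.2 to this class with $\phi(u)=u\xi$ and $\phi(u)=uZ$, and to its squares with $\phi(u)=u$. Uniformly over the parameter space,
$$|P_n\xi f|+\|(P_n-P)fZ\|\le O_P(\lambda_n)\,d,\qquad |(P_n-P)f^2|\le O_P(N\lambda_n)\,d^2.$$
Also $P_n\xi Z=O_P(n^{-1/2})$ and $(P_n-P)ZZ^\top=o_P(1)$. Together with Lemma A.1 and $N\lambda_n\to0$, these bounds give, uniformly,
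$$|P_n\xi\Delta|\le O_P(\lambda_n)\,d,\qquad P_n\Delta^2\ge c(d-\lambda_n)^2-o_P(1)\,d^2.$$

By Taylor's theorem and (A2),
$$P_n\xi\Delta-CP_n\Delta^2\le L(\eta,\alpha,\beta)-L(\eta_0,\alpha_0,\beta_0)\le P_n\xi\Delta-cP_n\Delta^2.$$
At $(\tilde\eta,\alpha_0,\beta_0)$, both $d$ and $\|\Delta\|_\infty$ are $O(\lambda_n)$, so the left side is $O_P(\lambda_n^2)$. Hence every point of the set $\{L\ge L(\tilde\eta,\alpha_0,\beta_0)\}$ satisfies
$$\{c-o_P(1)\}\,d^2\le O_P(\lambda_n)\,d+O_P(\lambda_n^2).$$
Thus $d=O_P(\lambda_n)$ uniformly on this set. The set is closed and nonempty, and it is bounded with probability tending to one. In that event $L$ attains its maximum there. The bound on $\|\hat\eta-\eta_0\|_\infty$ follows from (A.3). ∎

### A.4. Proof of Theorem 2

Write $t=\hat\theta-\theta_0$, $\hat U=U_{\hat\alpha}$, $\hat m=\hat\eta(\hat U)+\hat\beta^\top Z$ and $\hat\Delta=\hat m-m_0$. Theorem 1, (A.1) and (A.3) give
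$$\|t\|=O_P(\lambda_n),\qquad \|\hat\eta(\hat U)-\eta_0(U)\|_\infty=O_P(\delta_n),$$
$$\|\hat\eta'-\eta_0'\|_\infty=O_P(N\delta_n),\qquad \|\hat\eta''-\eta_0''\|_2=o_P(1).$$
We may therefore work on an event, of probability tending to one, on which $\|t\|\le(1-\|\tau_0\|)/2$ and both $\hat\eta(\hat U)$ and $\hat\eta'(\hat U)$ lie in $\mathcal R$.

The vector $S$ is orthogonal, with weight $\rho$, to all square integrable functions of $U$. Hence $H_n(U)$ is also the projection of $H(U)$. Lipschitz functions are dense in $L^2$ of the law of $U$, and splines approximate them, so $\|S_n-S\|_P\to0$. By (A3), $\|H_n\|_2\le C$. Then (A.2) gives $\|H_n'\|_2\le CN$ and $\|H_n'\|_\infty\le CN^{3/2}$.

**Step 1: the score equation.** The path $w\mapsto(\hat\eta-w^\top H_n,\ \hat\theta+w)$ stays in the parameter space for small $w$. Differentiating $L$ along it at $w=0$ gives
$$P_n\,q_1(\hat m,Y)(S_n+K)=0,\qquad K=\hat G-G-\{H_n(\hat U)-H_n(U)\},$$
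where $\hat G$ is $G$ with $(\hat\eta,\hat\tau)$ in place of $(\eta_0,\tau_0)$.

The variable $Z$ cancels in $\hat G-G$. The functions $\hat\eta'(\hat U)$ and $H_n(\hat U)/N$ lie in $\mathcal R$, and $F'\{\alpha(\tau)^\top X\}J(\tau)^\top X$ is Lipschitz in $\tau$ near $\tau_0$. So $K/N$ lies in a small class. Moreover,
$$\|K\|_\infty\le C(\|\hat\eta'-\eta_0'\|_\infty+N^{3/2}\|t\|)=O_P(N\delta_n).$$
Since $P\xi K=0$, Lemma A.2 with $M=N$ gives $P_n\xi K=O_P\{(N^2\delta_n/n)^{1/2}\}$. By (A2),
$$\|P_n\{q_1(\hat m,Y)-\xi\}K\|\le C\|K\|_\infty P_n|\hat\Delta|=O_P(N\delta_n^2).$$
Both terms are $o_P(n^{-1/2})$ by (A.1). Therefore
$$P_n\,q_1(\hat m,Y)S_n=o_P(n^{-1/2}).\tag{A.4}$$

**Step 2: linearization.** Put $\phi(u)=\{q_1(m_0+u,Y)-\xi\}S_n$. By (A2), it satisfies the hypothesis of Lemma A.2 with $W=C\|S_n\|$. Because $Z$ may be unbounded, we replace $\hat\Delta$ by
$$\Delta^\circ=\hat\eta(\hat U)-\eta_0(U)+(\hat\beta-\beta_0)^\top Z\,1\{\|Z\|\le N^{1/2}\}.$$
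By the Cauchy–Schwarz and Markov inequalities,
$$(P_n+P)\big(|\hat\Delta-\Delta^\circ|\,\|S_n\|\big)\le\|t\|\,(P_n+P)\big(\|Z\|\,\|S_n\|\,1\{\|Z\|>N^{1/2}\}\big)=o_P(\|t\|).\tag{A.5}$$

We have $\|\Delta^\circ\|_\infty=O_P(\delta_n)$. With probability tending to one, $\Delta^\circ$ lies in a small class, since its last term is 1-Lipschitz in the parameter $N^{1/2}(\hat\beta-\beta_0)=o_P(1)$. Lemma A.2 gives $(P_n-P)\phi(\Delta^\circ)=o_P(n^{-1/2})$.

For $|u|\le c$, Conditions (A6) and (A7) give
$$E\{q_1(m_0+u,Y)\mid T\}=-\{\mu(m_0+u)-\mu(m_0)\}\rho_1(m_0+u)=-\rho u+O\{(1+|\mu'(m_0)|)u^2\}.$$
Here $\mu'(m_0)^2=\rho\operatorname{Var}(Y\mid T)$ is integrable by (A8). Hence $P\phi(\Delta^\circ)=-P\rho\Delta^\circ S_n+O_P(\delta_n^2)$. The left side of (A.4) equals $P_n\xi S_n+P_n\phi(\hat\Delta)$. Using (A.5) to pass between $\hat\Delta$ and $\Delta^\circ$, we obtain
$$P\rho\hat\Delta S_n=P_n\xi S_n+o_P(n^{-1/2}+\|t\|).\tag{A.6}$$

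**Step 3: orthogonality.** Apply the mean value theorem to $\hat\eta-\eta_0$ and Taylor's theorem to $\tau\mapsto\eta_0(U_{\alpha(\tau)})$. This gives
$$\|\hat\Delta-\{\hat\eta(U)-\eta_0(U)+G^\top t\}\|_\infty\le C(\|\hat\eta'-\eta_0'\|_\infty+\|t\|)\|t\|=o_P(\|t\|).$$
By the definition of $S_n$, we have $P\rho\,\hat\eta(U)S_n=0$. Also $P\rho S_nG^\top\to P\rho SG^\top=D$, and $P_n\xi(S_n-S)$ has mean zero and variance $o(1/n)$. So (A.6) becomes
$$Dt=P_n\xi S+\kappa_n+o_P(n^{-1/2}+\|t\|).\tag{A.7}$$
Since $D$ is nonsingular, $\|t\|=O_P(n^{-1/2}+\|\kappa_n\|)$, and (4.1) follows.

**Step 4: the limit law.** The vector $\xi S$ has mean zero and covariance $D$. If $\sqrt n\,\kappa_n\to0$, the central limit theorem gives $\sqrt n\,t\to\mathcal N(0,D^{-1})$, and the delta method gives (4.2).

Conversely, (4.2) implies $\sqrt n\,t\to\mathcal N(0,D^{-1})$, because $\tau$ is a subvector of $\alpha$. Then $\sqrt n\,\kappa_n$ is bounded by (A.7). Any limit point $\kappa$ yields the limit $\mathcal N(D^{-1}\kappa,D^{-1})$ along a subsequence, so $\kappa=0$.

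Finally, $S_n$ is orthogonal to $\tilde\eta(U)$ and $S$ is orthogonal to $(\eta_0-\tilde\eta)(U)$. Thus
$$\|\kappa_n\|=\|P\{\rho\,(\eta_0-\tilde\eta)(U)(S_n-S)\}\|\le CN^{-p}\|H(U)-H_n(U)\|_P.$$
If $H$ is Lipschitz, this is $O(N^{-p-1})$, which is $o(n^{-1/2})$ by (A5). In general it is $o(N^{-p})$, which is $o(n^{-1/2})$ when $n^{1/(2p)}=O(N)$. ∎

### A.5. Proof of Theorem 3

Take the design of Case I, with $\eta_0(u)=u^4$, $p=r=4$ and $N\asymp n^{1/9}$. Let $g$ be the identity and $\sigma^2V=1$. For a continuous function $\Gamma$ on $[-1,1]$, let
$$Z=\Gamma(U)+\zeta,\qquad Y=m_0+\varepsilon,$$
where $\zeta$ is a symmetric random sign, $\varepsilon$ is standard normal, and $X,\zeta,\varepsilon$ are independent. Conditions (A3) and (A4) and identifiability hold by Section 5, and the other conditions are immediate. We have $\rho=1$, and $E\{J(\tau_0)^\top X\mid U\}=0$ by symmetry. Hence $H=(0,\Gamma)^\top$ and $S=(4U^3J(\tau_0)^\top X,\ \zeta)^\top$, so $D$ is diagonal and nonsingular.

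Let $e_n$ be the residual of $\eta_0$ after orthogonal projection onto $\mathcal S_n$ in $L^2[-1,1]$. The projection is self-adjoint, so the second coordinate of $\kappa_n$ is $\frac12\int e_n\Gamma$. On each knot interval $e_n$ is a monic quartic, and rescaling shows that its $L^1$ norm there is at least $cN^{-5}$. Therefore
$$\sqrt n\int|e_n|\ge c\sqrt n\,N^{-4}\to\infty.$$
The functionals $\Gamma\mapsto\sqrt n\int e_n\Gamma$ on $C[-1,1]$ thus have unbounded norms. By the uniform boundedness principle, $\sqrt n\,\kappa_n$ is unbounded for some continuous $\Gamma$. For this $\Gamma$, Theorem 2 shows that (4.2) fails. ∎

## References

[1] Andresen, A. (2014). Finite sample analysis of profile M-estimation in the single index model. arXiv:1406.4052.

[2] Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25** 3276–3310.

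[3] Birman, M.Š. and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

[4] Carroll, R.J., Fan, J., Gijbels, I. and Wand, M.P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92** 477–489.

[5] de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. New York: Springer.

[6] Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Ann. Statist.* **39** 3032–3061.

[7] Donald, S.G. and Newey, W.K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50** 30–40.

[8] Huang, J.Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

[9] Kuchibhotla, A.K. and Patra, R.K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli* **26** 1587–1618.

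[10] Lin, W. and Kulasekera, K.B. (2007). Identifiability of single-index models and additive-index models. *Biometrika* **94** 496–501.

[11] Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25** 1014–1035.

[12] Murphy, S.A., van der Vaart, A.W. and Wellner, J.A. (1999). Current status regression. *Math. Methods Statist.* **8** 407–425.

[13] Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25** 2555–2591.

[14] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[15] Wang, L. and Cao, G. (2018). Efficient estimation for generalized partially linear single-index models. *Bernoulli* **24** 1101–1127.

[16] Wang, L., Liu, X., Liang, H. and Carroll, R.J. (2011). Estimation and variable selection for generalized additive partial linear models. *Ann. Statist.* **39** 1827–1851.

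[17] Wang, L. and Yang, L. (2009). Spline estimation of single-index models. *Statist. Sinica* **19** 765–783.

[18] Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *J. Amer. Statist. Assoc.* **97** 1042–1054.

[19] Zhang, T., Wang, Y., Lu, Y. and Ran, M. (2026). Block empirical likelihood inference for longitudinal generalized partially linear single-index models. arXiv:2602.14981.
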